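# Differentially Private Matrix Completion under Unknown Non-uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noisy matrix completion under user-level joint differential privacy when the observed entries are not uniformly distributed. Each entry is revealed with probability at least $p$. The probabilities are otherwise unknown and may depend on the underlying matrix, and the observation pattern is itself private. We give an algorithm for this model whose guarantee improves on the one that Wang, Zhao and Kolar (2023) proved for uniform sampling. The rank dependence of the privacy error falls from $r^4$ to $r^2$, the statistical error has the non-private minimax order up to a logarithm, and both errors are proportional to the noise variance. No initial estimate is assumed. With $n$ items, $\widetilde O(r^2)$ random ratings from each of $\widetilde O(rn/\epsilon)$ users suffice. The main tool is a jointly private procedure by which users reweight their own observations until the pattern behaves like a uniform sample.

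## 1 INTRODUCTION

A recommender system observes some entries of a rank-$r$ matrix $X^*\in\mathbb R^{m\times n}$, whose rows are users and whose columns are items, and predicts the rest. Joint differential privacy (joint DP; Kearns et al., 2014) allows a user's predictions to depend on her own data. It requires that the predictions of all other users together reveal little about her.

The recovery guarantees of Jain et al. (2018), Chien et al. (2021) and Wang et al. (2023) assume uniform sampling. In practice, activity varies across users, popularity varies across items, and people tend to rate what they like. Wang et al. ask how other observation models affect the trade-off between privacy and utility. They also ask whether their initialization can work with fewer users.

We answer both questions in a semi-random model, in which each user reveals a uniform sample and any further entries she chooses. Extra entries can defeat spectral initialization and create bad local minima (Cheng and Ge, 2018). The non-private remedy is to reweight the entries. Those weights depend on the whole observation pattern, so one user can change the weights of all the others, and the usual sensitivity analysis no longer applies.

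**Contributions.** We construct suitable weights under joint DP and use them in an alternating least squares method. Compared with Theorems 5.2 and 5.3 of Wang et al., our result has three advantages.

- It holds for arbitrary unknown sampling probabilities $p_{ij}\ge p$.
- It saves a factor $r^2$ in the privacy error, and the whole error vanishes with the noise, up to a chosen numerical tolerance.
- At the sparsest permitted sampling rate it needs $\widetilde O(rn)$ users for constant $\epsilon$, in place of $\widetilde O(r^{1/2}n^{3/2})$.

The price is more logarithmic factors in the sample size and a higher computational cost. Our method uses polynomially many communication rounds and convex programs.

**Table 1.** Guarantees under joint DP, up to logarithms. Here $N=pmn$ and the noise variance is $\nu^2/(mn)$. Singular values and incoherence are of order one and $\nu=O(1)$. The third column takes $\epsilon$ constant. The first row is as reported by Wang et al. and assumes a good initial estimate.

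| Method | Sampling | Required $N$ | Squared Frobenius error |
|---|---|---|---|
| Chien et al. (2021), $\nu=0$ | uniform | $r^6m$ | $\frac{r^5n^2}{mN\epsilon^2}$ |
| Wang et al. (2023) | uniform | $r^2m+r^{5/2}n^{3/2}$ | $\frac{(\nu^2r+r^2)m}{N}+\frac{r^4n^2}{mN\epsilon^2}$ |
| Theorem 5.2 | unknown $p_{ij}\ge p$ | $r^2m+r^2n^{3/2}\sqrt p$ | $\frac{\nu^2rm}{N}+\frac{\nu^2r^2n^2}{mN\epsilon^2}$ |

**Notation.** The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_{2,\infty}$ is the largest row norm. Rows are treated as column vectors. We write $\circ$ for the entrywise product, $g^2=g\circ g$, and $\mathbf 1$ and $J$ for the all-ones vector and matrix. The letter $C$ denotes absolute constants.

## 2 RELATED WORK

Jain et al. (2018) analyze private Frank–Wolfe, Chien et al. (2021) private alternating least squares, and Wang et al. (2023) private gradient descent. Chien et al. also give a power iteration initializer that needs a number of users nearly linear in $n$ under uniform sampling. The closest private work on skewed data is Krichene et al. (2023). They optimize weights for the excess empirical risk of convex tasks, assuming that the users of each task are drawn uniformly.

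Without privacy, Cheng and Ge (2018) introduced spectral reweighting for semi-random completion, and Kelner et al. (2024) obtained high accuracy in nearly linear time. Under uniform sampling, non-private nonconvex methods now have sample complexity linear in $r$ (Cai et al., 2026), which we do not match.

Our construction borrows several ideas. Eliáš et al. (2020) stabilize a semidefinite program with a log-determinant and release a Gaussian sample whose covariance is the solution. Hsu et al. (2016) coordinate agents through private prices. We also use matrix multiplicative weights (Arora and Kale, 2007), an entropy mistake bound as in Hardt and Rothblum (2010), and the fact that privacy limits overfitting (Dwork et al., 2015). Privacy noise scaled to residuals appears in private regression (Varshney et al., 2022).

## 3 PRELIMINARIES

### 3.1 Semi-random Matrix Completion

Let $m\ge n\ge2$, and let $X^*=U^*\Sigma V^{*\top}$ be a rank-$r$ singular value decomposition with singular values in $[\sigma_r,\sigma_1]$. Put $\kappa=\sigma_1/\sigma_r$. We assume
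$$\|U^*\|_{2,\infty}^2\le\beta r/m,\qquad\|V^*\|_{2,\infty}^2\le\beta r/n.\tag{3.1}$$
User $i$ observes the entries $j\in\Omega_i$ of her row of $Y=X^*+E$. The model is as follows.

- The set $\Omega_i$ contains a hidden subset $\Omega_i^0$, which includes each item independently with probability $p$.
- The pairs $(\Omega_i^0,\Omega_i)$ are independent across users. Their laws are otherwise arbitrary and may depend on $X^*$.
- The entries of $E$ are i.i.d. $N(0,\sigma^2)$ with $\sigma^2=\nu^2/(mn)$, independent of these sets.

By coupling, this includes independent sampling with any probabilities $p_{ij}\ge p$. Uniform Bernoulli sampling is the case $\Omega_i=\Omega_i^0$. The parameters $p,r,\beta,\sigma_1,\sigma_r,\nu$ are public. We write $k=pn$ and $N=pmn$.

### 3.2 Privacy Notion

A user's record consists of $\Omega_i$ and her ratings on it.

**Definition 3.1.** A mechanism with one output per user is $(\epsilon,\delta)$-joint DP if the following holds for every $i$, every two data sets $D,D'$ differing only in record $i$, and every event $O$:
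$$\mathbb P[\mathcal M_{-i}(D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M_{-i}(D')\in O]+\delta.$$
Here $\mathcal M_{-i}$ denotes the outputs of all users other than $i$.

As in earlier work, a trusted server publishes a transcript. Each user computes her predictions from the transcript and her own record.

## 4 PROPOSED METHOD

Fix $\epsilon\in(0,1]$, $\delta\in(0,1/e]$ and a tolerance $\xi\in(0,1)$. For a sufficiently large absolute constant $C_0$, let
$$L=\lceil C_0\log(m/\xi)\rceil,\qquad K=\kappa^2(\kappa\beta r+\nu/\sigma_r)^2,\qquad\rho=\frac{\epsilon^2}{6\log(1/\delta)}.$$
Throughout, we assume that the public parameters satisfy
$$pn\ge\max\{KL^5,\log(1/\delta)\},\qquad m\sqrt\rho\ge KL^7\sqrt{n/p}.\tag{4.1}$$
Rescale so that $\sigma_r=1$, and set
$$\rho_0=\frac{\rho}{12L},\quad T=\lceil k\rceil L,\quad c=\sqrt{\frac{\rho_0}{3TL}},\quad\zeta=\frac{c}{65L^3},\quad R=\kappa\sqrt{\frac{\beta r}{m}},\quad\lambda=10^{-3}.$$
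To *round* means to round entries toward zero to multiples of $\iota=(\xi/m)^{10}$. Ties are broken by a fixed rule. We work in real arithmetic and treat convex programs as solved exactly.

**A private sampling step.** Suppose user $i$ holds $a_i\in\mathbb R^n$. Let $\mathcal Z$ be a public compact convex set of positive semidefinite matrices that contains a positive definite one. The procedure $\mathrm{Sample}((a_i),\mathcal Z,\theta,s)$ computes
$$Z=\arg\max_{Z\in\mathcal Z}\ \sum_i\min\{a_i^\top Za_i,c\}+\log\det Z-\theta\operatorname{tr}Z\tag{4.2}$$
and publishes $s$ independent draws from $N(0,Z)$.

### 4.1 Private Reweighting

Each user maintains a convex set of candidates for the indicator of $\Omega_i^0$ and proposes the candidate of maximum entropy. The server publishes directions in which the proposals are jointly unbalanced. The hidden sample is balanced in these directions, so a user whose proposal is not balanced can discard it. The server also publishes prices, which draw weight toward items that lack informative raters.

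**Algorithm 1: Reweight$(V,U)$.** The matrix $V\in\mathbb R^{n\times r}$ is public. User $i$ holds the row $u_i$ of $U$, which is rounded and has norm at most $R$. Let $T'=T\lceil p^{-2}\rceil$ and $\eta=L^2/T'$. Start with $D_j=-LI_r$ for each item and
$$\mathcal Q_i=\big\{q\in[0,1]^n:\ \operatorname{supp}q\subseteq\Omega_i,\ \|q\|_1\le2k,\ \|V^\top(\operatorname{diag}(q)/p-I)V\|\le\tfrac18\big\}.$$
Run $T$ epochs, each consisting of the following steps.

1. User $i$ proposes the minimizer $q_i$ of $\sum_jq_j\log q_j$ over $\mathcal Q_i$, or $0$ if this set is empty.
2. The server runs Sample with $a_i=q_i-p\mathbf 1$, $\theta=0$, $s=L$ and $\mathcal Z=\{Z\succeq0:\max_jZ_{jj}\le\zeta,\ p\operatorname{tr}Z\le\zeta\}$. From the draws $z_l$ define
$$g_l=\frac{z_l}{\max\{\sqrt{\zeta L},\|z_l\|_\infty,\sqrt p\|z_l\|\}},\qquad S=\Big\{j:\max_lg_{lj}^2\ge\frac1{4L}\Big\}.$$
3. Each user adds to $\mathcal Q_i$ the constraints
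$$|\langle q-p\mathbf 1,g_l\rangle|\le L,\qquad\langle q,g_l^2\rangle\le L\qquad(l\le L).\tag{4.3}$$
She is *active* in this epoch if $q_i$ satisfies them with $4L$ on the right-hand sides.
4. Repeat the following price round $\lceil p^{-2}\rceil$ times.
   - Put $\Lambda_j=e^{D_j}/(1+\operatorname{tr}e^{D_j})$. User $i$ computes the prices $\pi_j=u_i^\top\Lambda_ju_i$.
   - Let $b_i$ be the indicator of the $2rL$ highest-priced items in $\Omega_i$. Let $\tau$ be the lowest price among them, and put $g=\min\{\pi/\tau,1\}$ entrywise. If $u_i=0$ or $|\Omega_i|<2rL$, put $b_i=g=0$.
   - She adds to $\mathcal Q_i$ the constraint $\langle q,g\rangle\ge\frac p2\|g\|_1-rL$.
   - If she is active and $\langle q_i,g\rangle\ge\frac p4\|g\|_1-rL$, she reports $\tilde q_i=b_i+q_i$. Otherwise she reports $\tilde q_i=b_i+p\mathbf 1$, and we call $p\mathbf 1$ a *placeholder*.
   - The server publishes
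$$D_j\leftarrow D_j+\eta\sum_i\Big(\frac18-\frac{\tilde q_{ij}}p\Big)u_iu_i^\top-\frac{2\eta}LI+\Xi_j.$$
Here $\Xi_j$ is the symmetric part of a matrix with i.i.d. $N(0,s_0^2)$ entries, and $s_0^2=36\eta^2R^4nT'/(p\rho_0)$.

User $i$ obtains two weight vectors. The first, $w_i$, is the average of $q_i\circ\mathbf 1_{S^c}/p$ over her active epochs, or zero if there are none. The second, $w_i'$, is the average of $\tilde q_i/p$ over all price rounds, with placeholders replaced by zero. Both are supported on $\Omega_i$. For every data set,
$$\|w_i\|_\infty\le1/p,\quad\|w_i\|_1\le2n,\quad\|w_i'\|_\infty\le2/p,\quad\|w_i'\|_1\le3n.\tag{4.4}$$
The last two bounds also hold for each $\tilde q_i/p$. We write $W$ for the matrix with rows $w_i$.

### 4.2 Differentially Private Algorithm

**Algorithm 2.** Obtain $V^0$ from Algorithm 3 below. Let $\Pi$ be the Frobenius projection onto
$$\mathcal C=\big\{V:\ V^{0\top}V=I,\ \|V-V^0\|\le\kappa^{-1}L^{-1/4},\ \|V\|_{2,\infty}\le2\sqrt{\beta r/n}\big\}.$$
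If $\mathcal C$ is empty, output zero. Otherwise start from $V=\Pi(0)$, with rows $v_j$, and repeat the following $L$ times.

1. *Local update.* Obtain $W$ from Reweight$(V,0)$. User $i$ forms $M_i=V^\top\operatorname{diag}(w_i)V$ and computes $M_i^\dagger V^\top\operatorname{diag}(w_i)Y_i$. She projects this vector onto the ball of radius $R$ and rounds it to get $u_i$.
2. *Preconditioners.* Obtain the $w_i'$ from Reweight$(V,U)$. The server publishes the matrices $G_j=\sum_iw'_{ij}u_iu_i^\top$ with $N(0,25R^4n/(p\rho_0))$ noise in each entry. Let $H_j$ be $2\lambda I$ plus the projection of the noisy $G_j$ onto the positive semidefinite cone.
3. *Residuals.* User $i$ forms $\Gamma_i\in\mathbb R^{n\times r}$ with rows $w'_{ij}(Y_{ij}-\langle u_i,v_j\rangle)H_j^{-1}u_i$. For $0\le l\le L$, put
$$h_l=2^l\big(3\lambda^{-1}\sigma R\sqrt{nL/p}+\iota\big),\qquad\vartheta_l=2h_l\sqrt{rL/\rho_0}.$$
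She joins the group $\mathcal I_l$ for the least $l$ with $\|\Gamma_i\|_F\le h_l$, if there is one.
4. *Global update.* For each $l$, the server publishes $\sum_{i\in\mathcal I_l}\Gamma_i$ with $N(0,4h_l^2/\rho_0)$ noise in each entry, and zeroes the noisy rows of norm at most $2\vartheta_l$. Let $\widehat\Gamma$ be the sum of the resulting matrices. Set $V\leftarrow\Pi(\mathrm{round}(\Pi(V+\widehat\Gamma)))$.

After one more local update, user $i$ outputs $Vu_i$. These vectors are the rows of $\widehat X$.

### 4.3 Initialization

**Algorithm 3.** Obtain $W$ from Reweight$(0,0)$. Run Sample with
$$a_i=w_i\circ Y_i,\qquad\mathcal Z=\{Z:0\preceq Z\preceq(\kappa^2L/p)I\},\qquad\theta=1/4,\qquad s=TL.$$
Take the top $r$ left singular vectors of the $n\times s$ matrix of draws. Round them and orthonormalize to obtain $V^0$.

## 5 MAIN RESULTS

### 5.1 Privacy Guarantee

**Theorem 5.1.** Let the public parameters satisfy (4.1). Algorithm 2, including initialization and reweighting, is $(\epsilon,\delta)$-joint DP on all data sets.

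In particular, privacy does not rely on the sampling model, and it protects which items a user rated.

### 5.2 Utility Guarantee

**Theorem 5.2.** Consider the model of Section 3.1 and assume (4.1). With probability at least $1-1/m$,
$$\|\widehat X-X^*\|_F^2\le C\kappa^2\nu^2\frac{rmL}{N}+C\kappa^4\beta\nu^2\frac{r^2n^2L^3\log(1/\delta)}{mN\epsilon^2}+\xi^2\sigma_r^2.$$

Any inverse polynomial $\xi$ gives $L=O(\log m)$. For comparison, with $\sigma_r=1$, uniform sampling and a good initial estimate, the bound of Wang et al. is of order
$$\kappa^2(\nu^2r+\beta^2r^2)\frac{m\log m}N+\kappa^5\beta^3\frac{r^4n^2\log^3m\,\log(1/\delta)}{mN\epsilon^2}.$$

Suppose that $\kappa$, $\beta$ and $\nu/\sigma_r$ are bounded. Our first term is then, up to a logarithm, the non-private minimax rate for uniform sampling (Koltchinskii et al., 2011). It dominates the second term once $m\ge\widetilde\Omega(\sqrt r\,n/\epsilon)$. In that range, and under (4.1), privacy and unknown sampling together cost at most a logarithmic factor in error. We do not prove a lower bound for the second term.

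### 5.3 Initialization

**Theorem 5.3.** Under the same assumptions, with probability at least $1-m^{-2}$,
$$\|V^0V^{0\top}-V^*V^{*\top}\|\le C/(\kappa\sqrt L).$$

For bounded $\kappa,\beta,\nu/\sigma_r$ and $pn=\widetilde\Theta(r^2)$, condition (4.1) asks for $m\ge\widetilde\Omega(rn/\epsilon)$ users.

## 6 CONCLUSION AND FUTURE WORK

Accurate jointly private matrix completion does not require uniform sampling. A lower bound on the sampling probabilities suffices, and the probabilities need not be estimated. It remains open whether, in this private model, the $r^2$ in the sample size can be lowered and our $\widetilde O(n/p)$ communication rounds can be made polylogarithmic.

## A Proof of Theorem 5.1

Let $\alpha=1+2\log(1/\delta)/\epsilon$. Say that a release *costs* $x$ if, given the earlier transcript, its laws on neighboring data sets have order-$\alpha$ Rényi divergence at most $\alpha x$. Costs add under adaptive composition. Gaussian noise of variance $v$ on a query of sensitivity $d$ costs $d^2/(2v)$. A total cost $\rho$ gives $(\alpha\rho+\log(1/\delta)/(\alpha-1),\delta)$-DP (Mironov, 2017).

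The maximizer in (4.2) is unique and positive definite. By first-order optimality there are $\omega_i\in[0,1]$ such that
$$\Big\langle Z^{-1}-\theta I+\sum_i\omega_ia_ia_i^\top,\ Z'-Z\Big\rangle\le0\qquad\text{for all }Z'\in\mathcal Z.\tag{A.1}$$
Here $\omega_i=1$ if $a_i^\top Za_i<c$ and $\omega_i=0$ if $a_i^\top Za_i>c$. In particular, $\omega_ia_i^\top Za_i\le c$.

**Lemma A.1.** If $\alpha c\le1/10$, then Sample costs at most $3sc^2$.

*Proof.* Replace $a_1$ by $a_1'$, obtaining $Z'$ and $\omega'$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $Z^{-1/2}Z'Z^{-1/2}$, and put
$$d^2=\langle Z^{-1}-Z'^{-1},Z'-Z\rangle=\sum_j(\mu_j-1)^2/\mu_j.$$
Add the two inequalities (A.1). For $i\ne1$, the term $(\omega_i-\omega_i')a_i^\top(Z'-Z)a_i$ is nonnegative. Hence
$$d^2\le\omega_1a_1^\top(Z-Z')a_1+\omega_1'a_1'^\top(Z'-Z)a_1'\le c\max_j(1-\mu_j)_++c\max_j(1-1/\mu_j)_+\le2cd.$$
So $d\le2c$. The numbers $x_j=\mu_j-1$ therefore satisfy $\sum_jx_j^2\le5c^2$ and $\alpha|x_j|\le1/2$. The Rényi divergence of $N(0,Z')$ from $N(0,Z)$ is
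$$-\frac12\sum_j\Big[\log(1+x_j)+\frac{\log(1-(\alpha-1)x_j)}{\alpha-1}\Big]\le\frac\alpha2\sum_jx_j^2\le3\alpha c^2,$$
where we used $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. ∎

The lemma applies because $\log(1/\delta)\le k$ gives $\alpha c\le L^{-3/2}$. Everything a user sends is a function of her record and the earlier transcript. Thus the Sample steps in one call of Reweight cost at most $\rho_0$ in total, and so does the last step of Algorithm 3.

By (4.4), a price round has sensitivity at most $6\eta R^2\sqrt{n/p}$, so the $T'$ rounds of one call cost at most $\rho_0$. The family $(G_j)_j$ has sensitivity at most $5R^2\sqrt{n/p}$. The family $(h_l^{-1}\sum_{\mathcal I_l}\Gamma_i)_l$ has sensitivity at most $2$. Each of these two releases costs at most $\rho_0$.

There are $2L+2$ calls of Reweight, so the total cost is at most $(6L+5)\rho_0\le\rho$. Since $\alpha\rho\le\epsilon/2$, the transcript is $(\epsilon,\delta)$-DP. The outputs of users other than $i$ are functions of the transcript and their own records, which proves joint DP. ∎

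## B Proof of Theorem 5.2

Constants $C$ do not depend on $C_0$, so we may take $L$ larger than any of them. "With high probability" means with failure probability at most $m^Ce^{-L/8}$. We intersect polynomially many such events. Condition (4.1) gives
$$pm\ge k\ge KL^5,\qquad cpm\ge KL^5,\qquad mR^2\le\sqrt K.\tag{B.1}$$
Let $q_i^0$ be the indicator of $\Omega_i^0$, let $W^0$ have entries $w^0_{ij}=q^0_{ij}/p$, and put $\gamma=12/(L\sqrt K)$. The next two lemmas are proved in Appendix D. Facts (E1)–(E4) are listed in Appendix E.

**Lemma B.1 (Balance).** With high probability, every call of Reweight satisfies:

(a) $\|W-J\|^2\le70L^3\big(m/p+n/(cp)\big)\le\gamma^2mn$.

(b) $\|V^\top(\operatorname{diag}(w_i)-I)V\|\le1/4$ for every $i$.

(c) $\|(w_i'-w_i)_+\|_1\le(2rL+16L^3)/p$ for every $i$.

**Lemma B.2 (Coverage).** Call item $j$ *covered* if $\sum_iw'_{ij}u_iu_i^\top\succeq\frac1{10}U^\top U-\frac8LI$. With high probability, every call of Reweight leaves at most $L\Phi$ items uncovered, where
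$$\Phi=\sum_j\Big(\Big\|\sum_i(w^0_{ij}-1)u_iu_i^\top\Big\|-\frac1L\Big)_+.$$

Define $\bar U=X^*V^0$ and $\bar V=V^*(V^{0\top}V^*)^{-1}$, so that $X^*=\bar U\bar V^\top$. Theorem 5.3 gives $\bar V\in\mathcal C$ and shows that the singular values of $\bar U$ lie in $[0.9,\kappa]$. Also $\|\bar U\|_{2,\infty}\le R$.

Fix an iteration, and write $\Delta=\bar V-V$ and $F=U-\bar U$. Then
$$V^{0\top}\Delta=0,\qquad\|\Delta\|\le1,\qquad\|\Delta\|_{2,\infty}\le4\sqrt{\beta r/n},\qquad\|F\|_{2,\infty}\le2R.$$
Since $V^\top V=I+(V-V^0)^\top(V-V^0)$, Lemma B.1(b) gives $\frac34I\preceq V^\top\operatorname{diag}(w_i)V\preceq2I$ in both calls of the iteration. By (E1) and (4.1), with high probability $\max_{ij}|E_{ij}|\le\sigma\sqrt L$ and
$$\|H_j-G_j-2\lambda I\|\le1/L\qquad\text{for all }j.\tag{B.2}$$
In particular $H_j\succeq G_j$. As $H_j\succeq2\lambda I$, we get $\|H_j^{-1}G_jH_j^{-1}\|\le1/\lambda$.

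Split $\Gamma_i=\Gamma_i^{(1)}+\Gamma_i^{(2)}+\Gamma_i^{(3)}$ according to the three terms of
$$Y_{ij}-\langle u_i,v_j\rangle=\langle u_i,\Delta_j\rangle-\langle F_i,\bar v_j\rangle+E_{ij}.$$
For a set $\mathcal I$ of users, call row $j$ *light* if $R^2\sum_{i\in\mathcal I}w'_{ij}\le L^{-2}$. Put
$$\mathcal E_1=\frac{\sigma^2mrL}p,\qquad\mathcal E_2=\frac{\sigma^2R^2n^2rL^3}{p\rho}+m^3\iota^2.$$

**Step 1: observation noise.** We claim that, with high probability,
$$\sum_i\|V^\top\operatorname{diag}(w_i)E_i\|^2\le C\mathcal E_1,\qquad\Big\|\sum_i\Gamma_i^{(3)}\Big\|_F^2\le C\mathcal E_1,\tag{B.3}$$
and that, for every $\mathcal I$, the light rows of $\sum_{\mathcal I}\Gamma_i^{(3)}$ have total squared norm at most $CL^{-2}\mathcal E_1$.

Condition on the observation sets and on the standard Gaussian variables from which the server generates its draws. These are independent of $E$. The weights and the $H_j$ of this iteration are then functions of $(V,U)$. Because of rounding, $(V^0,V,U)$ belongs to a fixed list of at most $(3/\iota)^{3mr}\le e^{mrL}$ triples.

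Fix a triple for which Lemma B.1(b) and (B.2) hold, and fix $\mathcal I$. The three quantities are now squared norms of centered Gaussian vectors of dimension at most $mr$. By (4.4), their covariances have norm at most $C\sigma^2/p$, $C\sigma^2/p$ and $CL^{-2}\sigma^2/p$, respectively. Apply (E1) with $x=3mrL$ and take a union bound over triples and sets. This proves the claim.

**Step 2: the local update.** Before projection and rounding, the error of user $i$ is $M_i^{-1}$ times
$$V^\top\Delta\bar u_i+V^\top(\operatorname{diag}(w_i)-I)\Delta\bar u_i+V^\top\operatorname{diag}(w_i)E_i.$$
Since $V^\top\Delta=(V-V^0)^\top\Delta$, the squared norms of the first terms sum to at most $L^{-1/2}\|\Delta\|_F^2$. By (E3), those of the second terms sum to at most
$$R^2\|W-J\|^2\sum_j\|v_j\|^2\|\Delta_j\|^2\le4\gamma^2\kappa^2\beta^2r^2\|\Delta\|_F^2\le CL^{-2}\|\Delta\|_F^2.$$
Projection does not increase the error, so (B.3) gives
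$$\|F\|_F^2\le CL^{-1/2}\|\Delta\|_F^2+C(\mathcal E_1+\mathcal E_2).\tag{B.4}$$

**Step 3: the effect of user errors on items.** Let $\mathcal B=\sum_{ij}w'_{ij}\langle F_i,\bar v_j\rangle^2$, and let $W$ now come from the same call as the $w_i'$. By Lemma B.1(c) and (B.1), the excess of $w'$ over $w$ contributes at most $\|F\|_F^2$ to $\mathcal B$. Next, $\sum_{ij}w_{ij}\langle F_i,v_j\rangle^2\le2\|F\|_F^2$. Finally, writing $\langle F_i,\Delta_j\rangle^2=\langle F_iF_i^\top,\Delta_j\Delta_j^\top\rangle$ gives
$$\sum_{ij}w_{ij}\langle F_i,\Delta_j\rangle^2\le\|F\Delta^\top\|_F^2+\|W-J\|\Big(\sum_i\|F_i\|^4\sum_j\|\Delta_j\|^4\Big)^{1/2}\le\|F\|_F^2+\frac CL\|F\|_F\|\Delta\|_F.$$
Therefore
$$\mathcal B\le C\|F\|_F^2+L^{-2}\|\Delta\|_F^2,\qquad\Big\|\sum_i\Gamma_i^{(2)}\Big\|_F^2\le\mathcal B/\lambda.\tag{B.5}$$
The second bound follows row by row from Cauchy–Schwarz and $\|H_j^{-1}G_jH_j^{-1}\|\le1/\lambda$.

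**Step 4: contraction.** By (E2), with high probability,
$$\|W^0-J\|^2\le CLm/p,\qquad\max_j\Big\|\sum_i(w^0_{ij}-1)X_i^*X_i^{*\top}\Big\|\le\frac1{2L}.$$
For the second bound, both the summand norms and the variance are at most $\kappa^4\beta r/(pm)\le L^{-5}$. That bound also holds with $\bar u_i=V^{0\top}X_i^*$ in place of $X_i^*$. Using $(x-a)_+\le x^2/a$ and (E3),
$$\Phi\le2L\sum_j\Big\|\sum_i(w^0_{ij}-1)(u_iu_i^\top-\bar u_i\bar u_i^\top)\Big\|_F^2\le\frac{CL^2mR^2}{p}\|F\|_F^2.$$
By Lemma B.2, the sum of $\|\Delta_j\|^2$ over uncovered items is thus at most $CL^3\kappa^2\beta^2r^2k^{-1}\|F\|_F^2\le\|F\|_F^2$.

Let $P$ project onto the right singular vectors of $U$ with singular value below $1/2$. Each such vector $x$ has $\|Fx\|\ge0.4$. Hence $\|\Delta P\|_F^2\le\operatorname{rank}P\le7\|F\|_F^2$. For a covered item, $H_j\succeq\frac1{10}U^\top U+\lambda I$, so
$$\|2\lambda H_j^{-1}\Delta_j\|^2\le2\lambda\,\Delta_j^\top H_j^{-1}\Delta_j\le80\lambda\|\Delta_j\|^2+2\|P\Delta_j\|^2.$$
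For an uncovered item the left side is at most $\|\Delta_j\|^2$. Row $j$ of $\Delta-\sum_i\Gamma_i^{(1)}$ equals $H_j^{-1}(H_j-G_j)\Delta_j$. By (B.2),
$$\Big\|\Delta-\sum_i\Gamma_i^{(1)}\Big\|_F^2\le0.1\|\Delta\|_F^2+C\|F\|_F^2.\tag{B.6}$$

**Step 5: privacy noise.** With high probability, every noise row at level $l$ has norm at most $\vartheta_l$. Thresholding then estimates a true row $x$ with error at most $3\min\{\|x\|,\vartheta_l\}$. At level $0$ the total squared error is at most $9n\vartheta_0^2\le C\mathcal E_2$.

By (4.4), $\|\Gamma_i^{(3)}\|_F\le h_0/2$ and $\|\Gamma_i^{(1)}+\Gamma_i^{(2)}\|_F\le Cm\le h_L/2$. So every user belongs to a group. A user at level $l\ge1$ has $\|\Gamma_i^{(1)}+\Gamma_i^{(2)}\|_F\ge h_l/4$. Since $\sum_iw'_{ij}\|H_j^{-1}u_i\|^2\le r/\lambda$, it follows that
$$\sum_{l\ge1}|\mathcal I_l|h_l^2\le\frac{CR^2}p\big(r\|\Delta\|_F^2+\mathcal B\big).$$

Fix $l\ge1$. By Cauchy–Schwarz and Step 1, the light rows of $\sum_{\mathcal I_l}\Gamma_i$ have total squared norm at most
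$$C\big(L^{-4}\|\Delta\|_F^2+L^{-2}\mathcal B+L^{-2}\mathcal E_1\big).$$
By (4.4), at most $3nR^2L^2|\mathcal I_l|$ rows are not light, and each of these has squared error at most $9\vartheta_l^2$. Adding the levels $l\ge1$ loses a factor $L$ by Cauchy–Schwarz. Thus
$$\Big\|\widehat\Gamma-\sum_i\Gamma_i\Big\|_F^2\le C\big(\mathcal E_1+\mathcal E_2+\mathcal B+L^{-2}\|\Delta\|_F^2\big)+\frac{CL^5nR^4r^2}{p\rho}\big(\|\Delta\|_F^2+\mathcal B\big).\tag{B.7}$$
The last coefficient is at most $CL^{-9}$, by (4.1) and $mR^2r\le K$.

**Step 6: conclusion.** Since $\bar V\in\mathcal C$, the next error satisfies $\|\Delta^+\|_F\le\|\Delta-\widehat\Gamma\|_F+\iota\sqrt{nr}$. Combining (B.3)–(B.7),
$$\|\Delta^+\|_F^2\le(0.2+CL^{-1/2})\|\Delta\|_F^2+C(\mathcal E_1+\mathcal E_2)\le\tfrac14\|\Delta\|_F^2+C(\mathcal E_1+\mathcal E_2).$$
Initially $\|\Delta\|_F^2\le r$. At the end $\widehat X-X^*=FV^\top-\bar U\Delta^\top$, and (B.4) holds for the final local update. Hence
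$$\|\widehat X-X^*\|_F^2\le C\kappa^2(\mathcal E_1+\mathcal E_2+4^{-L}r).$$
Now substitute $\sigma^2/p=\nu^2/N$, note that $C\kappa^2(m^3\iota^2+4^{-L}r)\le\xi^2$, and undo the scaling. ∎

## C Proof of Theorem 5.3

Let $A=W\circ Y$. The weights from Reweight$(0,0)$ are independent of $E$. By Lemma B.1(a), the rows and columns of $W$ have norm at most $2\gamma\sqrt{mn}$. So (E2) and (E3) give, with high probability,
$$\varepsilon_0:=\|A-X^*\|\le\gamma\kappa\beta r+C\gamma\nu\sqrt L\le C/(\kappa\sqrt L).$$
Also $\max_{ij}Y_{ij}^2\le KL/(mn)$. By (4.4) and (B.1), $\|a_i\|^2\le2KL/(pm)\le c/16$.

Put $t=\kappa^2L/p$ and $A_\omega=\operatorname{diag}(\sqrt\omega)A$, with $\omega$ from (A.1). That condition says that $Z$ also maximizes $\langle A_\omega^\top A_\omega-I/4,Z\rangle+\log\det Z$ over $0\preceq Z\preceq tI$. Hence
$$Z=f(A_\omega^\top A_\omega),\qquad f(x)=1/\max\{1/4-x,\ 1/t\}.$$
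Let $P$ project onto the top $r$ right singular vectors of $A_\omega$. The remaining singular values are at most $\varepsilon_0$, so $Z\preceq tP+8(I-P)$.

If $\omega_i<1$, then $a_i^\top Za_i\ge c$, and therefore $\|Pa_i\|^2\ge c/(2t)$. Since $\|AP\|_F^2\le4\kappa^2r$, there are at most $8t\kappa^2r/c\le m/(2\beta r)$ such users. By (3.1), $U^{*\top}\operatorname{diag}(\omega)U^*\succeq I/2$.

Thus $\operatorname{diag}(\sqrt\omega)X^*$ has the same row space as $X^*$, and its $r$-th singular value is at least $0.7$. By (E4), $\|P-V^*V^{*\top}\|\le3\varepsilon_0$. Moreover the $r$-th singular value of $A_\omega$ exceeds $1/2$, so $Z=tP+Z_\perp$ with $0\preceq Z_\perp\preceq8(I-P)$.

The matrix of draws is $\sqrt t\,PG+Z_\perp^{1/2}G$ for a standard Gaussian $G\in\mathbb R^{n\times s}$. By (E1), the first term has $r$-th singular value at least $\sqrt{ts}/2$, and the second has norm at most $C(\sqrt n+\sqrt s)$. Their ratio is at most $C/(\kappa\sqrt L)$, because $s\ge pn$. Apply (E4) once more. Rounding adds at most $C\iota\sqrt{nr}$. ∎

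## D Proofs of Lemmas B.1 and B.2

We first show that the hidden sample passes every test, although the tests depend on it.

**Lemma D.1.** With high probability, for every user, $|\Omega_i^0|\ge k/2$ and $q_i^0\in\mathcal Q_i$ at all times. Moreover, in every price round,
$$\tfrac p2\|g\|_1-rL\le\langle q_i^0,g\rangle\le2p\|g\|_1+rL.\tag{D.1}$$

*Proof.* First fix a transcript and draw $q_i^0$ independently of it. The bounds on $|\Omega_i^0|$ follow from Chernoff's inequality. The initial matrix constraint follows from (E2), because $V\in\mathcal C\cup\{0\}$. Since $\|g_l\|_\infty\le1$ and $p\|g_l\|^2\le1$, each constraint (4.3) fails with probability at most $Ce^{-L}$.

For a fixed $g\in[0,1]^n$, exponential moments at $\pm1$ show that (D.1) fails with probability at most $2e^{-rL}$. In a given round, $g$ is determined by the transcript, the rounded vector $u_i$, and the item that defines $\tau$. There are at most $n(3/\iota)^r\le ne^{rL/10}$ possibilities, and we require (D.1) for all of them. This defines a failure event that depends only on $q_i^0$ and the transcript. Under independence its probability is at most $e^{-L/2}$.

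If record $i$ is replaced by an empty record, the transcript is indeed independent of $q_i^0$. Given all records and hidden sets, Appendix A bounds the order-$2$ Rényi divergence between the real and modified transcripts by $\alpha\rho\le1/2$. By Cauchy–Schwarz, an event of modified probability $x$ has real probability at most $2\sqrt x$. Averaging with Jensen's inequality bounds the real failure probability by $2e^{-L/4}$. Take a union bound over users. ∎

**Few unstable epochs.** Let $q$ be a user's proposal in some epoch, and let $q'$ be the minimizer after that epoch's constraints have been added. Call the epoch *stable* for her if $\|\sqrt{q'}-\sqrt q\|\le1$. Her feasible sets are nested and nonempty, so first-order optimality gives
$$\sum_jq_j'\log q_j'-\sum_jq_j\log q_j\ge\sum_j\Big(q_j'\log\frac{q_j'}{q_j}-q_j'+q_j\Big)\ge\|\sqrt{q'}-\sqrt q\|^2.$$
The objective stays in $[-2k\log n-1,0]$. So at most $T/1000$ epochs are unstable.

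In a stable epoch, $\langle q,g_l^2\rangle^{1/2}\le\sqrt L+1$, and
$$|\langle q-q',g_l\rangle|\le\langle q,g_l^2\rangle^{1/2}+\langle q',g_l^2\rangle^{1/2}\le3\sqrt L.$$
Hence she is active. In each price round of that epoch,
$$\langle q,g\rangle\ge\tfrac12\langle q',g\rangle-1\ge\tfrac p4\|g\|_1-rL.$$
Consequently, every user is active and uses no placeholder in at least $0.999T$ epochs.

**Proof of Lemma B.1.** Fix an epoch. By (E1), with high probability $g_l=z_l/\sqrt{\zeta L}$ for all $l$. For any vector $a$ determined before the draws, $\max_l\langle a,z_l\rangle^2\ge a^\top Za/4$ except with probability $2^{-L}$. Apply this to the coordinate vectors and to the $a_i$. It follows that $S$ contains every $j$ with $Z_{jj}=\zeta$. It also follows that every active user has $a_i^\top Za_i\le64\zeta L^3<c$, and hence $\omega_i=1$.

Let $x$ be a unit vector supported outside $S$. For small $t>0$, the matrix $(1-t)Z+t(\zeta/p)xx^\top$ lies in $\mathcal Z$. Inserting it in (A.1) gives
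$$\sum_{i\text{ active}}\langle a_i,x\rangle^2\le\frac p\zeta(n+mc)=65L^3(k/c+pm).$$
Since $\mathbf 1_S\le4L\sum_lg_l^2$, we have $p|S|\le4L^2$, and $\langle q_i,\mathbf 1_S\rangle\le16L^3$ for active users.

Consider the matrix with rows $q_i\circ\mathbf 1_{S^c}-p\mathbf 1$, for $i$ active. Treating the columns outside and inside $S$ separately, its squared operator norm is at most $65L^3(k/c+pm)+4L^2pm$. By Jensen's inequality, for every unit vector $x$,
$$p^2\sum_i\langle w_i-\mathbf 1,x\rangle^2\le\frac1{0.999T}\sum_{\text{epochs}}\ \sum_{i\text{ active}}\langle q_i\circ\mathbf 1_{S^c}-p\mathbf 1,x\rangle^2\le70L^3(k/c+pm).$$
With (B.1), this proves (a).

Deleting the coordinates in $S$ changes $V^\top\operatorname{diag}(q_i)V/p$ by at most $64L^3\beta r/k\le1/8$, which proves (b). The excess of $w_i'$ over $w_i$ comes only from the vectors $b_i$ and the deleted coordinates, which proves (c). ∎

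**Proof of Lemma B.2.** Consider a price round and a user with $u_i\ne0$. Put $y=\sum_{j\in\Omega_i}(\pi_j-\tau)_+$. Then $\langle b_i,\pi\rangle=2rL\tau+y$. Whichever report she makes,
$$\langle\tilde q_i,\pi\rangle\ge\tau\big(\tfrac p4\|g\|_1+rL\big)+y.$$
By (D.1), $\langle q_i^0,\pi\rangle\le\tau(2p\|g\|_1+rL)+y$. So her report earns at least one eighth of the value of her hidden sample. Summing over users,
$$\sum_{ij}\frac{\tilde q_{ij}}p\,u_i^\top\Lambda_ju_i\ge\frac18\sum_{ij}w^0_{ij}\,u_i^\top\Lambda_ju_i.\tag{D.2}$$

We track $\Psi=\sum_j\log(1+\operatorname{tr}e^{D_j})$, which starts below $1$. Split each update into a first part
$$\Theta_j=\eta\sum_i\Big(\frac18-\frac{\tilde q_{ij}}p\Big)u_iu_i^\top-\frac\eta LI$$
and a second part $\Xi_j-\eta I/L$.

By (B.1), $\|\Theta_j\|\le3\eta\sqrt K/p$, and hence $\|\Theta_j\|^2\le\eta/(2L)\le1$. Use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and the bound $e^{\Theta_j}\preceq I+\Theta_j+\Theta_j^2$. Together with (D.2) and $\operatorname{tr}\Lambda_j\le1$, they show that the first part raises $\Psi$ by at most
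$$\sum_j\langle\Lambda_j,\Theta_j+\Theta_j^2\rangle\le\eta\sum_j\operatorname{tr}\Lambda_j\Big(\frac18\Big\|\sum_i(w^0_{ij}-1)u_iu_i^\top\Big\|-\frac1{2L}\Big)\le\eta\Phi.$$

For the second part, (4.1) gives $T's_0^2\le432/(KL^9)$. By orthogonal invariance, $\mathbb Ee^{\Xi_j}$ is a multiple of $I$. Since $\mathbb E\Xi_j^2\preceq rs_0^2I$, fact (E2) gives $\mathbb Ee^{\Xi_j}\preceq e^{rs_0^2}I\preceq e^{\eta/L}I$. By Golden–Thompson and independence across items, the exponential of the accumulated second-part increments of $\Psi$ is a supermartingale. So these increments total at most $L$, except with probability $e^{-L}$.

At the end, therefore, $\Psi\le2L+L^2\Phi$. If $h\ge1$ items have $\lambda_{\max}(D_j)>4L$, then $4Lh\le2L+L^2\Phi$, and so $h\le L\Phi$.

Take any other item, and let $\widetilde G_j$ be the average of $\sum_i\tilde q_{ij}u_iu_i^\top/p$ over rounds. Its final matrix is
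$$D_j=-3LI+L^2\big(\tfrac18U^\top U-\widetilde G_j\big)+\sum_{\text{rounds}}\Xi_j.$$
By (E1), the last sum has norm at most $L$ with high probability. Hence $\widetilde G_j\succeq\frac18U^\top U-\frac8LI$. Placeholders contribute at most $10^{-3}U^\top U$ to $\widetilde G_j$, so the item is covered. ∎

## E Auxiliary Lemmas

We use the following standard facts.

**(E1) Gaussian tails.** Let $z\sim N(0,Z)$ in $\mathbb R^d$. Then
$$\mathbb P(\|z\|^2>L\operatorname{tr}Z)\le2e^{-L/4},\qquad\mathbb P\big(\|z\|^2>\|Z\|(2d+3x)\big)\le e^{-x}.$$
With probability at least $1-2e^{-x^2/2}$, a standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+x$ and, if $a\le b$, least singular value at least $\sqrt b-\sqrt a-x$.

**(E2) Matrix concentration (Tropp, 2012).** Let $A_i$ be independent centered matrices with dimensions at most $m$ and $\|A_i\|\le b$. Put $v=\max\{\|\sum\mathbb EA_iA_i^\top\|,\|\sum\mathbb EA_i^\top A_i\|\}$. Then $\|\sum A_i\|\le C(\sqrt{vL}+bL)$ with probability at least $1-2me^{-L}$. For a sum of fixed matrices with independent Gaussian coefficients, the same holds without the term $bL$. If such a sum $A$ is symmetric, then $\mathbb E\operatorname{tr}e^A\le\operatorname{tr}e^{\mathbb EA^2/2}$.

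**(E3) Weighted sums.** For matrices of compatible sizes and vectors $z_j$ in any Euclidean space,
$$\|M\circ(AB^\top)\|\le\|M\|\,\|A\|_{2,\infty}\|B\|_{2,\infty},\qquad\sum_i\Big\|\sum_jM_{ij}z_j\Big\|^2\le\|M\|^2\sum_j\|z_j\|^2.$$

**(E4) Wedin's bound.** If $M$ has rank $r$, the projections onto the top $r$ left (or right) singular subspaces of $M$ and $M'$ differ in operator norm by at most $2\|M-M'\|/\sigma_r(M)$.
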